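\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Regret Proof for Distributed Online Convex Optimization
with One-Point Residual Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main regret bound of Wang, Mo, Zuo and
Zheng for distributed online convex optimization with one-point residual
feedback. With their algorithm and parameters, the regret is
$\mathcal{O}(\max\{T^{2/3},\Theta_T^2\})$ for Lipschitz losses and
$\mathcal{O}(\max\{T^{1/2},\Theta_T^2\})$ for smooth losses, where $\Theta_T$
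is the total variation of the losses over time. The proof is one telescoping
sum and needs no estimate of consensus or mixing. We also show by an example
that their two non-convex bounds are false as stated.
\end{abstract}

\section{Introduction}
In online optimization with one-point feedback, the learner sees a single value
of each loss function. Flaxman, Kalai and McMahan \cite{FKM} turned this value
into a gradient estimate, and suggested subtracting the previous value to reduce
its size. Zhang et al.\ \cite{Z1,Z2} developed this one-point residual feedback
(ORF) estimator for a single learner. There the estimate is controlled by the
last displacement, which is controlled by the previous estimate, so the second
moments satisfy a contracting recursion.

In a network, an agent also moves because it disagrees with its neighbors. Hua
et al.\ \cite{Hua} point out that this breaks the recursion. They study dynamic
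regret under a connectivity assumption that gives geometric mixing. Wang, Mo,
Zuo and Zheng \cite{WMZZ} obtain the static regret bounds considered here. Their
proof expands the iterates in powers of the weight matrix, applies a mixing
theorem, and bounds the projection errors. It then sums the consensus errors and
solves an inequality for the accumulated second moment.

All of these steps can be omitted. The usual distance inequality for projected
averaging discards a negative term, and this term controls the displacement of
each agent. If it is kept, it cancels the troublesome part of the next ORF
estimate. The contributions are as follows.

\textbf{1.} Compared with \cite{WMZZ}, we prove the main theorem (Theorem~1
there) and its smooth version (Theorem~2 there) without comparing the decisions
of different agents. The algorithm, parameters and regret are unchanged.

\textbf{2.} The same proof gives slightly more. The graph need not be connected
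or undirected, and the square of the sum of the variations is replaced by the
sum of their squares.

The ingredients are known. The distance potential is that of Zinkevich
\cite{Zin}, and the smoothing argument comes from \cite{FKM}.
Lemma~\ref{lem:avg} is a case of the three-point inequality for proximal steps
\cite{CT}. Related quadratic decrease estimates are used for constrained
consensus in \cite{NOP,NL,MFGP}. Canceling an error against a negative
displacement term is familiar from optimistic online learning \cite{Chiang,RS}.
What we add is the observation that these ideas together replace the entire
consensus analysis of the distributed ORF method.

Section~2 states the problem and proves two elementary lemmas. Section~3 proves
the regret bounds, Section~4 discusses the non-convex statements, and Section~5
concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, and $\mathbb{B}^d$ and
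$\mathbb{S}^d$ are the unit ball and unit sphere of $\R^d$. The Euclidean
projection onto $\X$ is $\Pi_\X$. A sum $\sum_{t,i}$ runs over $1\le t\le T$ and
$1\le i\le N$.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
At time $t$, each agent $i\in\{1,\dots,N\}$ holds a decision $x_t^i\in\X$. It
observes its loss $f_t^i:\R^d\to\R$ at one point, at distance $\delta>0$ from
$x_t^i$. The losses form an arbitrary fixed sequence; losses that react to the
agents are covered in Remark~\ref{rem:adaptive}. As in \cite{WMZZ}, the regret is
\[
R_g^T=\E\sum_{t,i}\big[f_t^i(x_t^i)-f_t^i(x^*)\big],
\qquad x^*\in\arg\min_{x\in\X}\sum_{t,i}f_t^i(x).
\]
The agents communicate with weights $a_{ij}\ge0$. We need only the following
parts of the hypotheses of \cite[Section~2.1]{WMZZ}.

\begin{ass}
The matrix $[a_{ij}]$ is doubly stochastic, and $a:=\min_i a_{ii}>0$.
\end{ass}

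\begin{ass}
The set $\X$ is nonempty, closed, convex and contained in $r_u\mathbb{B}^d$.
\end{ass}

Queries may fall outside $\X$, so regularity is understood on the enlarged
domain, as it is in the proofs of \cite{WMZZ}.

\begin{definition}
We write $f\in C^{0,0}$ if $f$ is $L_0$-Lipschitz on $\X+\delta\mathbb{B}^d$,
and $f\in C^{1,1}$ if $\nabla f$ is $L_1$-Lipschitz on that set.
\end{definition}

The variation of the losses is measured by
\[
\theta_{i,t}=\sup_{x\in\X+\delta\mathbb{S}^d}|f_t^i(x)-f_{t-1}^i(x)|,\qquad
\Theta_T=\sum_{t,i}\theta_{i,t},\qquad
V_T=\sum_{t,i}\theta_{i,t}^2\le\Theta_T^2 .
\]
In \cite{WMZZ} the supremum is also taken over time, which can only increase
$\Theta_T$.

\subsection{Preliminaries}
Let $\mathcal{F}_t$ be the history just before the directions of round $t$ are
drawn; it determines the decisions $x_t^i$. Each direction $u_t^i$ is uniform on
$\mathbb{S}^d$ and independent of $\mathcal{F}_t$. The ORF estimator is
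\begin{equation}\label{eq:orf}
g_t^i=\frac d\delta\Big(f_t^i(x_t^i+\delta u_t^i)
-f_{t-1}^i(x_{t-1}^i+\delta u_{t-1}^i)\Big)u_t^i .
\end{equation}
If $f_t^i\in C^{0,0}$, adding and subtracting
$f_t^i(x_{t-1}^i+\delta u_{t-1}^i)$ gives
\begin{equation}\label{eq:size}
\|g_t^i\|\le\frac{dL_0}{\delta}\|x_t^i-x_{t-1}^i\|+w_t^i,
\qquad w_t^i:=2dL_0+\frac d\delta\,\theta_{i,t}.
\end{equation}

The first lemma is the standard reduction to linear losses \cite{FKM}.

\begin{lem}\label{lem:smooth}
Let $f:\R^d\to\R$ be convex and let $u$ be uniform on $\mathbb{S}^d$. For all
$x,z\in\X$ and $c\in\R$,
\[
f(x)-f(z)\le
\Big\langle \E\Big[\frac d\delta\big(f(x+\delta u)-c\big)u\Big],\,x-z\Big\rangle+b,
\]
where one may take $b=L_0\delta$ if $f\in C^{0,0}$, and $b=L_1\delta^2/2$ if
$f\in C^{1,1}$.
\end{lem}

\begin{proof}
Let $f_\delta(x)=\E f(x+\delta v)$, with $v$ uniform on $\mathbb{B}^d$. This
function is convex, and $f\le f_\delta\le f+b$ on $\X$. The lower bound is
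Jensen's inequality. The upper bound follows from the Lipschitz condition, or
from Taylor's inequality and $\E v=0$. Hence
$f(x)-f(z)\le\langle\nabla f_\delta(x),x-z\rangle+b$.

The divergence theorem gives
$\nabla f_\delta(x)=\frac d\delta\E[f(x+\delta u)u]$ for continuously
differentiable $f$, and this extends to continuous $f$ by locally uniform
approximation. Subtracting $c$ has no effect because $\E u=0$.
\end{proof}

The second lemma is the distance inequality with the extra term kept.

\begin{lem}\label{lem:avg}
Let $m=\sum_j\lambda_jy^j$ be a convex combination of points of $\R^d$, and let
$x^+=\Pi_\X[m]$. For every $z\in\X$,
\[
\|x^+-z\|^2+\sum_j\lambda_j\|x^+-y^j\|^2\le\sum_j\lambda_j\|z-y^j\|^2 .
\]
\end{lem}

\begin{proof}
Since $\langle m-x^+,z-x^+\rangle\le0$, we have
$\|x^+-z\|^2+\|x^+-m\|^2\le\|z-m\|^2$. Add $\sum_j\lambda_j\|m-y^j\|^2$ to both
sides and use
$\|q-m\|^2+\sum_j\lambda_j\|m-y^j\|^2=\sum_j\lambda_j\|q-y^j\|^2$ at $q=x^+$ and
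$q=z$.
\end{proof}

\section{Regret of the Distributed ORF Algorithm for Convex Losses}
We analyze Algorithm~1 of \cite{WMZZ}.

\begin{alg}
Start from $x_0^i\in\X$, observe $f_0^i(x_0^i+\delta u_0^i)$, and choose
$x_1^i\in\X$. For $t=1,\dots,T$, each agent $i$ draws $u_t^i$, forms $g_t^i$ by
\eqref{eq:orf}, and sets
\[
y_t^i=x_t^i-\eta g_t^i,\qquad
x_{t+1}^i=\Pi_\X\Big[\sum_{j=1}^Na_{ij}y_t^j\Big].
\]
\end{alg}

Allowing any $x_1^i\in\X$ covers every convention for the update at time $0$,
when no earlier observation exists. The stepsizes below contain a constant
$\alpha>0$, which may be arbitrary. The choice in \cite{WMZZ} is
$\alpha=2+60N^2/(1-\gamma^2)$, where $\gamma=1-\epsilon/(4N^2)$ and
$\epsilon\in(0,1)$ is a lower bound on the edge weights. Implied constants
depend only on $N,d,r_u,a,\alpha,L_0$ and, in Theorem~\ref{thm:smooth}, $L_1$.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, let every $f_t^i$ be convex and in $C^{0,0}$. With
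$\eta=1/(\sqrt{3\alpha}\,dL_0T^{2/3})$ and $\delta=2/T^{1/3}$, Algorithm~1
satisfies $R_g^T\le\mathcal{O}(T^{2/3}+V_T)$. In particular,
\[
R_g^T\le\mathcal{O}\big(\max\{T^{2/3},\Theta_T^2\}\big).
\]
\end{theorem}

\begin{proof}
Consider first any $\eta,\delta>0$ with
\begin{equation}\label{eq:step}
12\,\eta^2d^2L_0^2\le a\delta^2 .
\end{equation}
Put
\[
D_t=\sum_i\|x_t^i-x^*\|^2,\qquad
M_t=\frac a2\sum_i\|x_t^i-x_{t-1}^i\|^2,\qquad
G_t=\sum_i\|g_t^i\|^2 .
\]
Apply Lemma~\ref{lem:avg} to the update of agent $i$ with $z=x^*$. In the sum on
the left, keep only the term $j=i$. Since
$x_{t+1}^i-x_t^i=(x_{t+1}^i-y_t^i)-\eta g_t^i$ and $a\le a_{ii}\le1$, this term
satisfies
\[
a_{ii}\|x_{t+1}^i-y_t^i\|^2\ge\frac a2\|x_{t+1}^i-x_t^i\|^2-\eta^2\|g_t^i\|^2 .
\]
Now sum over $i$. The columns of $[a_{ij}]$ sum to one, so the right side of the
lemma becomes $\sum_j\|x_t^j-\eta g_t^j-x^*\|^2$. Expanding it gives
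\begin{equation}\label{eq:descent}
D_{t+1}+M_{t+1}\le D_t-2\eta\sum_i\langle g_t^i,x_t^i-x^*\rangle+2\eta^2G_t .
\end{equation}
On the other hand, squaring \eqref{eq:size} and using \eqref{eq:step} gives
\begin{equation}\label{eq:absorb}
3\eta^2G_t\le M_t+6\eta^2\sum_i(w_t^i)^2 .
\end{equation}
Add \eqref{eq:descent} and \eqref{eq:absorb}, sum over $t$, and divide by
$2\eta$. The nonnegative quantity $D_t+M_t$ telescopes, and
$D_1+M_1\le6Nr_u^2$. Thus, on every sample path,
\begin{equation}\label{eq:path}
\sum_{t,i}\langle g_t^i,x_t^i-x^*\rangle+\frac\eta2\sum_{t=1}^TG_t
\le\frac{3Nr_u^2}{\eta}+3\eta\sum_{t,i}(w_t^i)^2 .
\end{equation}
Apply Lemma~\ref{lem:smooth} conditionally on $\mathcal{F}_t$, with $c$ equal to
the agent's previous observation. It gives
$R_g^T\le\E\sum_{t,i}\langle g_t^i,x_t^i-x^*\rangle+NTb$. Since $G_t\ge0$ and
$(w_t^i)^2\le8d^2L_0^2+2d^2\theta_{i,t}^2/\delta^2$, we obtain
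\begin{equation}\label{eq:bound}
R_g^T\le\frac{3Nr_u^2}{\eta}+24\eta d^2L_0^2NT
+\frac{6\eta d^2}{\delta^2}V_T+NTb .
\end{equation}

For the stated parameters and $b=L_0\delta$, the four terms have orders
$T^{2/3}$, $T^{1/3}$, $V_T$ and $T^{2/3}$. Condition \eqref{eq:step} reads
$\alpha aT^{2/3}\ge1$. If it fails, then $T<(\alpha a)^{-3/2}$ and the trivial
bound $R_g^T\le2r_uL_0NT$ suffices.
\end{proof}

For smooth losses only $b$ changes. As in \cite{WMZZ}, the stepsize still
involves the Lipschitz constant $L_0$.

\begin{theorem}\label{thm:smooth}
Under Assumptions 1 and 2, let every $f_t^i$ be convex and in
$C^{0,0}\cap C^{1,1}$. With $\eta=1/(\sqrt{3\alpha}\,dL_0T^{1/2})$ and
$\delta=2/T^{1/4}$, Algorithm~1 satisfies
$R_g^T\le\mathcal{O}(T^{1/2}+V_T)$. In particular,
\[
R_g^T\le\mathcal{O}\big(\max\{T^{1/2},\Theta_T^2\}\big).
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:bound} with $b=L_1\delta^2/2$. The third term has order $V_T$ and
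the others have order $T^{1/2}$. Condition \eqref{eq:step} reads
$\alpha aT^{1/2}\ge1$. If it fails, then $T<(\alpha a)^{-2}$ and the trivial
bound applies again.
\end{proof}

\begin{rem}[Constants]
The value of $\alpha$ in \cite{WMZZ} is at least $120N^4/\epsilon$. So if the
lower bound $\epsilon$ also applies to the diagonal weights, as is usual in the
mixing theorem quoted there, then \eqref{eq:step} holds for every $T\ge1$. Each
term of \eqref{eq:bound} is at most four times the corresponding term in the
explicit bounds of \cite{WMZZ}. Their two further terms, which involve the
mixing rate and the initial estimator, do not appear.
\end{rem}

\begin{rem}[Adaptive losses]\label{rem:adaptive}
Both theorems hold, with $\E V_T$ and $\E\Theta_T^2$ on the right, when $f_t^i$
is $\mathcal{F}_t$-measurable. The losses may then depend on all past queries
and all current decisions, and $x^*$ is random.

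To see this, assume $\E V_T<\infty$, so that $g_t^i$ is square integrable by
\eqref{eq:size}. Let $\xi_t^i=\E[g_t^i\mid\mathcal{F}_t]-g_t^i$. Since
Lemma~\ref{lem:smooth} holds for all $z$ at once, the only new term in the
regret is $\E\sum_{t,i}\langle\xi_t^i,x_t^i-x^*\rangle$. Here
$\E\langle\xi_t^i,x_t^i\rangle=0$. By Young's inequality and the orthogonality
of martingale differences,
\[
-\E\sum_{t,i}\langle\xi_t^i,x^*\rangle
\le\frac{Nr_u^2}{2\eta}+\frac\eta2\sum_i\E\Big\|\sum_t\xi_t^i\Big\|^2
\le\frac{Nr_u^2}{2\eta}+\frac\eta2\sum_t\E G_t .
\]
The last sum is already on the left of \eqref{eq:path}. Hence \eqref{eq:bound}
holds with $\E V_T$ in place of $V_T$ and $7/2$ in place of the first
coefficient $3$.
\end{rem}

\section{The Statements for Non-Convex Losses}
Theorems~3 and~4 of \cite{WMZZ} concern the different quantities
\[
\sum_{t=0}^{T-1}\sum_{i=1}^N\E\|\nabla f_{\delta,t}^i(x_t^i)\|^2
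\qquad\text{and}\qquad
\sum_{t=0}^{T-1}\sum_{i=1}^N\E\|\nabla f_t^i(x_t^i)\|^2,
\]
where $f_{\delta,t}^i$ is the smoothed loss. When $\Theta_T=0$, they assert that
both are $\mathcal{O}(T^{3/4})$. No algorithm achieves this under the stated
hypotheses.

Take $\X=\mathbb{B}^d$, fix a unit vector $e$, and let
$f_t^i(x)=2\langle e,x\rangle+\sin\langle e,x\rangle$ for all $i$ and $t$. This
function is non-convex on $\X$, with $L_0=3$, $L_1=1$ and $\Theta_T=0$. Its
derivative in the direction $e$ is at least $1$ everywhere, and this remains
true after averaging over a ball or a sphere. Both sums are therefore at least
$NT$. A valid statement would need a stationarity measure that accounts for the
constraint, or further hypotheses.

\section{Conclusion}
The convex regret bounds of \cite{WMZZ} follow by telescoping the squared
distance to the comparator together with the squared last displacement. The
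regret charges each agent at its own decision, so the proof has to control only
how far the agents move, and a positive self-weight provides that control.
Connectivity would be needed to evaluate one agent's decisions on the losses of
the whole network, a criterion considered neither here nor in \cite{WMZZ}.

\end{document}
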